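\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Model-assisted estimation without sample splitting:\\
a rank-invariance approach with single-fit variance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A prediction rule fitted on the sample that also supplies
the residual correction is usually trusted only if it is simple,
stable or cross-fitted. We show that invariance can replace all
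three requirements. Tree algorithms read a covariate through its
ranks, while the effect of reusing the sample is carried by the gaps
between sampled values, which ranks conceal. We make this exact for
every additive rule computed from ranks and responses, under a
superpopulation with finite Fisher information. The class includes
boosted stumps in any dimension, and trees and forests of any depth
on one covariate. The resulting bias bound contains no measure of
complexity. Mean-square consistency, at any rate, gives first-order
equivalence with the difference estimator. Rules that converge only
weakly, such as interpolating trees, have the mean squared error they
would have had if trained on independent data. We also obtain a limit
theorem, a variance estimator that needs one fit, and, for adaptive
trees with $H$ leaves of comparable size on one covariate, the order
$H/n$ conjectured for the second-phase share of the variance,
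whenever $H/n^{1/3}\to\infty$. Examples show that rank invariance,
additivity and smoothness cannot be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model-assisted estimator predicts the study variable over the whole
frame and corrects the predicted total with weighted sample residuals
\citep{sarndal1992,breidt2017}. For a population $U$ of size $N$ with
total $Y=\sum_{k\in U}y_k$, a simple random sample $s$ of size $n$
and a prediction rule $m$, it is
\begin{equation}
\label{eq:ma}
\hat{Y}(m)=\sum_{k\in U}m(\bx_k)
+\frac{N}{n}\sum_{k\in s}\{y_k-m(\bx_k)\}.
\end{equation}
If $m$ is fixed, this is the unbiased difference estimator. In
practice $m$ is replaced by a rule $\hat{m}$ learned from $s$, and
the same units then serve to fit the rule and to correct it. The
resulting bias can exceed the standard error even when $\hat{m}$ is
consistent. Three lines of work address this problem.

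The first keeps fitting and correction on different units.
\citet{sanguiao2021} obtain exact unbiasedness by subsampling and
averaging. \citet{an2026} adapt cross-fitting
\citep{chernozhukov2018} to survey designs and show that mean-square
convergence of the learner, at any rate, is then enough for
first-order equivalence with the difference estimator. These results
concern a modified estimator, built from several fits.

The second keeps \eqref{eq:ma} and restricts the complexity of
$\hat{m}$. \citet{guo2023} use an entropy condition in randomized
experiments. For regression trees, \citet{mcconville2019} require a
minimum node size that grows faster than $n^{1/2}$. The third line
restricts the sensitivity of $\hat{m}$ to the deletion of one
observation \citep{chen2022}. Neither reaches a tree whose leaves
hold a handful of units.

\citet{riano2026} studies \eqref{eq:ma} when the rule is fitted once
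on a training subsample $s_1\subset s$, and decomposes its variance
exactly into a first-phase and a second-phase component. Training
units remain in the correction, so the dependence remains too. For
adaptively grown trees that paper leaves open first-order
equivalence, a central limit theorem, and the order of the
second-phase component. It conjectures that the share of this
component is bounded away from zero when node sizes are bounded, and
it names $H/n$ as the natural candidate for its order with $H$ leaves
under a node-size condition.

We approach these questions through a property that none of the three
lines uses. A tree is unchanged by an increasing transformation of a
covariate \citep{breiman1984}. It therefore knows the order of the
sampled values but not the distances between them. For an additive
rule, those distances are what determine the difference between its
population mean and its sample mean. However much the learner
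overfits the responses, it has almost no access to the quantity with
which it would have to correlate in order to create bias. Some
information does leak, since the responses and the other covariates
say something about where each unit lies. Our main result is that the
effect of this leak is bounded by a Fisher information which does not
grow with $n$.

The closest precedent known to us is due to \citet{wager2016}. They
use the independence of a Gaussian sample mean from the centred data
to justify arbitrary regularized linear adjustments with an
intercept. There, translation invariance hides one number per
covariate. Here, monotone invariance hides the whole marginal
empirical distribution, and the covariates need not be Gaussian.
Root-$n$ normality is known for particular non-adaptive rules on one
covariate, namely the ordered-data estimator of \citet{lewbel2007}
and matching \citep{abadie2006}. \citet{gupta2021} use order
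statistics to avoid splitting in histogram binning. Our proofs use
integration by parts and the characterization of the normal law of
\citet{stein1986}; moving all points along a vector field to obtain
such an identity is also the device behind the loop equations of
random matrix theory \citep{johansson1998}.

There are three contributions. First, we derive an exact identity for
every rank-based additive rule, and from it finite-sample bounds on
the bias and on the distance to the difference estimator
(Theorem~\ref{thm:finite}). Second, we show that such a rule behaves
as if it had been trained on independent data
(Theorem~\ref{thm:limit}). The rate-free guarantee of cross-fitting
thus holds for the unmodified estimator, and inference remains
possible for rules that are not even consistent. Third, for trees on
one covariate we verify the remaining condition on the algorithm,
replace the $n^{1/2}$ node-size requirement by $H=o(n)$ leaves of
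vanishing relative size, and prove both conjectures on the
second-phase share for leaves of size $o(n^{2/3})$
(Theorem~\ref{thm:trees}).

Two restrictions apply throughout. The population is drawn from a
smooth superpopulation, and the rule has no interactions between
continuous covariates. Proposition~\ref{prop:sharp} shows that the
conclusions are false if either restriction is simply removed.

Section~\ref{sec:setup} fixes the notation and
Section~\ref{sec:identity} states the identity.
Section~\ref{sec:properties} gives the properties of the estimator,
Section~\ref{sec:varest} treats variance estimation, and
Section~\ref{sec:discussion} discusses what remains open. All proofs
are in the Appendix.

\section{Setup and rank-based prediction rules}
\label{sec:setup}

\subsection{Population, design, and probabilistic structure}

The pairs $(\bx_k,y_k)$, $k\in U$, are independent draws from a law
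$P$. The vector $\bx_k\in\mathbb{R}^d$ is known for every unit, and
its coordinates have continuous distribution functions
$F_1,\ldots,F_d$. The sample $s$ is $\mathrm{SRSWOR}(n)$, independent
of these values. Any further randomization, including the draw of a
training subsample, comes from an independent seed. The expectation
$E$ is over the population, the sample and the seed, so mean squared
errors are anticipated in the sense of \citet{isaki1982}. We write
$Pe$ and $V_P(e)$ for the mean and variance of a function
$e(\bx,y)$ at a fresh draw from $P$, with any fitted rule held fixed.

The analysis uses the scale $u_{kj}=F_j(x_{kj})$, on which each
covariate is uniform; the analyst does not need to know $F_j$. Let
$t_{1j}<\cdots<t_{nj}$ be the sampled values of covariate $j$ on this
scale, with $t_{0j}=0$ and $t_{n+1,j}=1$. The $n+1$ intervals
$(t_{i-1,j},t_{ij}]$ are its \emph{gaps}.

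An additive function $g(\bu)=\sum_jg_j(u_j)$ is identified with its
list of components. Integrals without limits are over $(0,1)$. Put
\[
\bar{g}_j=\int g_j,\qquad
\langle g,h\rangle=\sum_{j=1}^d\int(g_j-\bar{g}_j)\,h_j,\qquad
\|g\|^2=\langle g,g\rangle .
\]
Let $\Lambda$ be the smallest constant such that
$V_P(g)\leq\Lambda\|g\|^2$ for all additive $g$. Always
$\Lambda\leq d$, and $\Lambda=1$ for independent covariates.

\subsection{Prediction algorithms}

Let $\cF$ be the $\sigma$-field generated by $s$, the responses on
$s$, the ranks within $s$ of each covariate, and the seed. A fitted
rule $\hat{m}=\sum_j\hat{f}_j$ is \emph{rank-based additive} if each
$\hat{f}_j$ is constant on every gap of covariate $j$, and its value
$a_{ij}$ on the $i$th gap is $\cF$-measurable.

The definition places no limit on how the $a_{ij}$ are computed. With
thresholds at observed values, it covers gradient boosting with
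stumps, boosted univariate trees \citep{lou2012}, additive isotonic
and fused-lasso fits, and, when $d=1$, CART and random forests of any
depth. It also covers every pipeline assembled from such fits. One may
train on a subsample, stratify that subsample by response or by
fitted cell, prune or stop on the held-out part, and refit on all of
$s$.

In the notation of \citet{riano2026}, let $\hat{m}_1$ be the fit on a
training subsample and let $\bar{m}_s$ be its average over the seed.
If the first is rank-based additive, so is the second. We write
\[
\hat{Y}_{TS}=\hat{Y}(\hat{m}_1),\qquad
\hat{Y}_{RB}=\hat{Y}(\bar{m}_s).
\]
The second-phase variance $V_2$ is the variance of $\hat{Y}_{TS}$
over the seed, so that $E(V_2)=E(\hat{Y}_{TS}-\hat{Y}_{RB})^2$.

\subsection{Asymptotic framework and assumptions}

Lemma~\ref{lem:identity} and Theorem~\ref{thm:finite} hold for every
$n$, $N$ and $d$. In the other results $P$, $d$ and the constant $B$
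below are fixed, $n\to\infty$ and $n/N\to\kappa\in[0,1)$. Write
$v_n=N^2(1/n-1/N)$.

\medskip
\noindent\textbf{(A1)} \emph{(Smooth population.)} The pair $(\bu,y)$
has a density $c(\bu,y)$ with respect to $d\bu\,\nu(dy)$, for some
$\sigma$-finite $\nu$, and $c$ is continuously differentiable in
$\bu\in(0,1)^d$. Let $\ell_j=\partial\log c/\partial u_j$, with
$\ell_j=0$ where $c=0$, and
\[
\cI_\alpha=\sum_{j=1}^dE\bigl[\{u_j(1-u_j)\}^{\alpha}\ell_j^2\bigr].
\]
Then $\cI_{3/2}<\infty$.

\medskip
\noindent\textbf{(A2)} \emph{(Boundedness.)} $|y|\leq B$ and
$\sum_j\sup|\hat{f}_j|\leq B$.

\medskip
\noindent\textbf{(A3)} \emph{(Weak convergence of the fit.)} There is
a fixed additive $m=\sum_jm_j$ such that, for all $j$ and
$t\in(0,1)$,
\[
\int_0^t\Bigl(\hat{f}_j-\int\hat{f}_j\Bigr)\longrightarrow
\int_0^t(m_j-\bar{m}_j)\quad\text{in probability}.
\]

Condition (A1) allows discrete responses and dependent covariates; a
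logistic model with correlated Gaussian covariates satisfies it. The
true regression function need not be additive. Condition (A3) concerns
only averages of the fit over fixed intervals. It is much weaker than
mean-square convergence, and a rule that interpolates noisy data can
satisfy it.

\section{An exact identity}
\label{sec:identity}

The effect of reusing the sample enters \eqref{eq:ma} through
\[
G(e)=\sum_{k\in s}\{e(\bx_k,y_k)-Pe\},
\]
evaluated at a function that depends on $s$. Let $\hat{m}$ be
rank-based additive, let $m$ be a fixed additive rule with components
in $C^1[0,1]$, and put $g=\hat{m}-m$. It is convenient to add the
last gap of each covariate to the sum:
\[
T=G(g)+\sum_{j=1}^d\Bigl(a_{n+1,j}-\int\hat{f}_j\Bigr).
\]
With $\chi_t(v)=\mathbf{1}(v\leq t)-t$, define
\[
\Phi_j(t)=\int g_j\chi_t=\int_0^t(g_j-\bar{g}_j),\qquad
W_j=\sum_{k\in s}\ell_j(\bu_k,y_k)\,\chi_{u_{kj}},\qquad
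Q=\langle g,W\rangle .
\]
Given $\cF$, any statistic $h$ of the sample is a function of the
order statistics $t_{ij}$. Its rate of change when each sampled value
moves with velocity $\Phi_j$ is
\[
\cD h=\sum_{j=1}^d\sum_{i=1}^n\Phi_j(t_{ij})\,
\frac{\partial h}{\partial t_{ij}} .
\]

\begin{lemma}
\label{lem:identity}
Assume (A1) and $\sum_j\sup|\hat{f}_j|\leq B$. If $h$ is continuously
differentiable in the $t_{ij}$, and $h$ and $\cD h$ are bounded, then
\begin{equation}
\label{eq:identity}
E\{h\,(T+Q)\}=-E(\cD h).
\end{equation}
\end{lemma}

The motion stretches the gaps on which $g_j$ is large and shrinks the
others. It changes no rank, so the learner does not react to it, and
no derivative of the algorithm appears in \eqref{eq:identity}.

With $h=1$ the identity reads $E(T)=-E\langle g,W\rangle$. This
exchange is the source of everything below. Over step functions with
$\|g\|\leq1$, the sum $G(g)$ can be of order $n$. By contrast
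$|\langle g,W\rangle|\leq\|W\|$, and $E\|W\|^2=n\cI_1$. In the
degenerate case where $d=1$ and $y$ is independent of the covariate,
$W=0$ and $E(T)=0$ for every algorithm.

\section{Properties of the estimator}
\label{sec:properties}

\subsection{Bias and distance to the difference estimator}

\begin{theorem}
\label{thm:finite}
Assume (A1) with $\cI_1<\infty$. Let $\hat{m}$ be any rank-based
additive rule with $\sum_j\sup|\hat{f}_j|\leq B$, let $m$ be any fixed
additive rule with square-integrable components, and put
$\delta^2=E\|\hat{m}-m\|^2$.

(a) The bias satisfies
\[
\bigl|E\{\hat{Y}(\hat{m})-Y\}\bigr|
\leq\frac{N-n}{\sqrt{n}}
\Bigl(\sqrt{\cI_1}\,\delta+\frac{2B}{\sqrt{n}}\Bigr).
\]

(b) If the components of $m$ are in $C^1[0,1]$ and
$\cJ=\sum_j\int v(1-v)\,m_j'(v)^2\,dv$, then
\[
E\bigl|\hat{Y}(\hat{m})-\hat{Y}(m)\bigr|
\leq\frac{N}{\sqrt{n}}
\Bigl\{\bigl(3+\sqrt{\cI_1}+\sqrt{\Lambda}\bigr)\,\delta
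+\frac{2(B+\sqrt{\cJ})}{\sqrt{n}}\Bigr\}.
\]
\end{theorem}

An entropy argument gives a bound of the same form, with roughly the
number of leaves where $\cI_1$ stands. Here that factor belongs to the
population and not to the learner. In particular, taking $m=0$ shows
that every bounded rank-based additive rule gives a root-$n$
consistent estimator.

The dimension enters only through the stated constants. Suppose that
the covariates are independent and that $y=\mu(\bu)+\varepsilon$ with
independent $N(0,\sigma^2)$ noise. Then $\Lambda=1$ and
$\cI_1\leq\sup|\nabla\mu|^2/(4\sigma^2)$, and the theorem remains
informative when $d$ exceeds $n$.

\subsection{Mean squared error and limit law}

The next result allows rules that keep fitting noise in the limit.
Let
\[
R=V_P(y-\hat{m})
\]
be the variance of the out-of-sample errors of the realized fit. A
rule trained on independent data would give the mean squared error
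$v_nE(R)$.

\begin{theorem}
\label{thm:limit}
Let $\hat{m}$ be rank-based additive and assume (A1)--(A3).

(a) The bias of $\hat{Y}(\hat{m})$ is $o(N/\sqrt{n})$, and
\[
E\{\hat{Y}(\hat{m})-Y\}^2=v_n\{E(R)+o(1)\}.
\]

(b) $E\{\hat{Y}(\hat{m})-\hat{Y}(m)\}^2
=v_n\{E\,V_P(\hat{m}-m)+o(1)\}$.

(c) Suppose that $V_P(y-m)>0$, and let
$Z_n=\{\hat{Y}(\hat{m})-Y\}/(v_nR)^{1/2}$. If $R-E(R)\to0$ in
probability, then $Z_n$ converges in law to $N(0,1)$. Without that
condition, $\limsup\Pr(|Z_n|>z)\leq e^{-z^2/2}$ for all $z>0$.
\end{theorem}

\begin{corollary}
\label{cor:main}
Assume (A1) and (A2), and let the fitted rules be rank-based additive.

(a) Suppose that $\bu$ has a positive density, which is automatic for
$d=1$. If $E\,V_P(\hat{m}-m)\to0$ for a fixed additive $m$ with
square-integrable components, then
\[
E\{\hat{Y}(\hat{m})-\hat{Y}(m)\}^2=o(N^2/n).
\]

(b) If $\hat{m}_1$ satisfies (A3), then
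$E(V_2)=v_n\{E\,V_P(\hat{m}_1-\bar{m}_s)+o(1)\}$.
\end{corollary}

Applied to $\bar{m}_s$, part (a) derives the equivalence condition
(A4$'$) of \citet{riano2026} from the convergence condition (A4) of
that paper, for this class of rules and on average over populations.
It also has a design-based reading. By Markov's inequality, outside a
set of populations of vanishing probability, the design mean square of
$\hat{Y}(\hat{m})-\hat{Y}(m)$ is $o(N^2/n)$. For those populations
the design bias is negligible against $N/\sqrt{n}$.

\begin{remark}[Thresholds at midpoints]
Some software places a threshold halfway between adjacent sampled
values. Part (a) of the corollary still holds for such full-sample
fits if each covariate has a Lipschitz density, bounded away from zero
on a bounded interval. Indeed, the average of a component over an
interior gap of length $D_{ij}$ is then
$(a_{i-1,j}+a_{ij})/2+O(D_{ij})$. The rank-based rule with values
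$(a_{i-1,j}+a_{ij})/2$ changes $G$ by $O(1+n\sum D_{ij}^2)$, which is
bounded in mean square, and its components converge in mean square
whenever the original ones do.
\end{remark}

\subsection{Second-phase variance for adaptively grown trees}

Let $d=1$, $\mu(u)=E(y\mid u)$ and $\sigma^2=V_P(y-\mu)$. Draw $s_1$
from $s$ by $\mathrm{SRSWOR}(\lceil f_1n\rceil)$ with a fixed
$f_1\in(0,1]$; the value $f_1=1$ is the full-sample fit. A
\emph{rank tree} cuts the line at training values and predicts the
training mean in each leaf. Its cuts may be chosen in any way from the
ranks and responses within $s_1$ and from independent random numbers.

\begin{theorem}
\label{thm:trees}
Assume (A1), $|y|\leq B$, $\sup_uE(\ell_1^4\mid u)<\infty$ and
$\sigma^2>0$. Let $\hat{m}_1$ be a rank tree with $H$ leaves, the
largest of which holds $o_p(n)$ training units.

(a) Condition (A3) holds with $m=\mu$, so Theorem~\ref{thm:limit}
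applies. If also $H=o_p(n)$, then
$E\{\hat{Y}_{TS}-\hat{Y}(\mu)\}^2=o(N^2/n)$ and
$(\hat{Y}_{TS}-Y)/v_n^{1/2}$ converges in law to $N(0,\sigma^2)$.

(b) Let $f_1<1$. Suppose that every leaf holds between $b$ and $Kb$
training units, where $K$ is a fixed integer and
$1\leq b=o(n^{2/3})$. Then
\[
\frac{E(V_2)}{E(\hat{Y}_{TS}-Y)^2}\;\asymp\;\frac1b\;\asymp\;\frac Hn ,
\]
with constants that may depend on $P$, $f_1$ and $K$.

(c) If every leaf holds one training unit, the mean squared error is
$v_n\{2\sigma^2+o(1)\}$ and the ratio in (b) tends to
$(1-f_1)/(2-f_1)$.
\end{theorem}

Part (a) needs no minimum node size. Part (b) applies with $K=2$ to
CART grown until its minimum node size $b$ forbids every further
split. It includes bounded $b$, and also the choice $b=n^{11/20}$
that \citet{riano2026} takes from \citet{mcconville2019}. The cell
structure is refitted on each training subsample throughout.

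\subsection{The conditions cannot be dropped}

\begin{proposition}
\label{prop:sharp}
Let $b\to\infty$ with $b=o(n^{1/2})$, and let $n$ be a multiple of
$4b$. In each case below there are a law $P$ with bounded response and
a full-sample cell-mean tree with at least $b$ units in every leaf,
which is mean-square consistent and has bias of order $N/b$:

(i) $d=1$ and $\cI_1=0$, but the tree reads the covariate values;

(ii) $d=1$ and the tree reads only ranks and responses, but (A1)
fails;

(iii) $d=2$, $\cI_1=0$ and the tree reads only ranks and responses,
but it is not additive.
\end{proposition}

In all three cases the bias dominates $N/\sqrt{n}$. Case (i) shows
that $n^{1/2}$ is a real barrier for any argument based on node sizes
alone. The trees of Theorem~\ref{thm:trees} can produce exactly the
same partitions, and they pass the barrier only because of what they
cannot see.

\section{Variance estimation}
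\label{sec:varest}

By Theorem~\ref{thm:limit} the quantity to estimate is $R$. In-sample
residuals do not estimate it; for an interpolating tree they are all
zero. Additivity gives another route, because the covariance of $y$
with $\hat{f}_j$ depends only on the marginal regression
$\mu_j(u_j)=E(y\mid u_j)$.

Sort $s$ by covariate $j$, cut it into blocks of between $\sqrt{n}$
and $2\sqrt{n}$ units with sizes fixed in advance, and let
$\hat{\mu}_j$ be the step function of block means. With $S^2_r$ and
$S_r$ the variance and covariance over the non-sampled units
$r=U\setminus s$, put
\begin{equation}
\label{eq:rhat}
\hat{R}=S^2_{y,s}+S^2_r(\hat{m})
-2\sum_{j=1}^dS_r(\hat{\mu}_j,\hat{f}_j),
\qquad
\hat{V}=v_n\max(\hat{R},0).
\end{equation}

\begin{proposition}
\label{prop:varest}
Under (A1) and (A2), $\hat{R}-R\to0$ in probability. Under the
conditions of Theorem~\ref{thm:limit}(c), the interval
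$\hat{Y}(\hat{m})\pm z\hat{V}^{1/2}$ has limiting coverage at least
$1-\alpha$ for $z=\{2\log(1/\alpha)\}^{1/2}$. If $R-E(R)\to0$ in
probability, it has limiting coverage $1-\alpha$ for
$z=z_{1-\alpha/2}$.
\end{proposition}

At the 95\% level the two critical values are $2.45$ and $1.96$. The
smaller one applies to every mean-square convergent rule. No refit and
no held-out unit is required.

If the learner never sees a simple random part of $s$ of growing size,
the variance of the errors on that part also estimates $R$. Either
estimate already includes the second phase. Adding a replication
estimate of $V_2$ to it would count that component twice.

\section{Discussion}
\label{sec:discussion}

For rank-based additive rules, overfitting costs efficiency, through
$R$, but it does not create a first-order bias. The full-sample fit,
the single partition and its average are all covered by one identity,
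as are tuning and early stopping on the same data.
Corollary~\ref{cor:main}(a) can also be applied separately within a
fixed number of design strata, or within the arms of a completely
randomized experiment.

The results have clear limits. They average over a smooth
superpopulation, which excludes jumps in the regression function, and
they do not treat unequal probabilities within strata. For $d>1$,
condition (A3) is assumed and not derived. Theorem~\ref{thm:trees}(b)
gives neither the dependence on $f_1$ nor the order for leaves of size
$n^{2/3}$ or more. We report no simulations.

The main question left open concerns trees with interactions. In
Proposition~\ref{prop:sharp}(iii), the units in one branch serve as a
ruler for the gaps in another, so rank invariance alone cannot protect
such trees. The CART criterion does not use that ruler deliberately.
How much of it CART uses by accident, and hence the order of its bias
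and of its second-phase variance with several covariates, is not
determined here.

\appendix
\section{Proofs}

\subsection{Preliminaries}

The following facts are used repeatedly. The letter $C$ denotes a
constant that does not depend on $n$.

\medskip
\noindent\textbf{(P1)} \emph{(Reduction to the sample.)} For a
function $e$ determined by the sample and the seed,
\[
\frac Nn\sum_{k\in s}e_k-\sum_{k\in U}e_k
=\frac{N-n}{n}\,G(e)-\sum_{k\in U\setminus s}(e_k-Pe).
\]
Given the sample and the seed, the last sum has independent centred
terms and variance $(N-n)V_P(e)$. The left side is
$\hat{Y}(\hat{m})-Y$ for $e=y-\hat{m}$, and
$\hat{Y}(\hat{m})-\hat{Y}(m)$ for $e=m-\hat{m}$. Note that
$(N-n)^2/n+(N-n)=v_n$ and $|T-G(g)|\leq2B$.

\medskip
\noindent\textbf{(P2)} \emph{(Centred scores.)} For smooth $\phi$ with
compact support in $(0,1)$, integration by parts gives
$E\{\phi(u_j)\ell_j\}=-E\phi'(u_j)=0$, since $u_j$ is uniform. Hence
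$E(\ell_j\mid u_j)=0$. Because $\int\chi_t=0$ and
$\int\chi_t^2=t(1-t)$, it follows that $E(W)=0$ and $E\|W\|^2=n\cI_1$
when $\cI_1<\infty$.

\medskip
\noindent\textbf{(P3)} \emph{(Derivatives.)} Let $f$ be constant on
the gaps of covariate $j$, with $\cF$-measurable values, and let
$\phi\in C^1[0,1]$ be fixed. Differentiating the limits of the
integral over each gap gives
\begin{equation}
\label{eq:d-int}
\cD\int f\phi=\int f\,(\phi\,\Phi_j)'
=\int f\,\{\phi'\Phi_j+\phi\,(g_j-\bar{g}_j)\}.
\end{equation}
Next, $\int m_j'(t)\chi_t\,dt=\bar{m}_j-m_j$. Therefore
\[
\widetilde{W}_j=\sum_{k\in s}
\{m_j'(u_{kj})\chi_{u_{kj}}+m_j-\bar{m}_j\}
\]
is centred, $E\|\widetilde{W}\|^2\leq n\cJ$, and $\|m\|^2\leq\cJ$ by
Jensen's inequality. Also
\begin{equation}
\label{eq:d-G}
\cD G(m)=\sum_{j}\sum_{k\in s}m_j'(u_{kj})\Phi_j(u_{kj})
=-n\langle m,g\rangle+\langle g,\widetilde{W}\rangle .
\end{equation}
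Finally,
$T=\sum_j\{\sum_{i=1}^{n+1}a_{ij}-(n+1)\int\hat{f}_j\}-G(m)$. By
\eqref{eq:d-int} with $\phi=1$ and by \eqref{eq:d-G},
\begin{equation}
\label{eq:d-T}
\cD T=-(n+1)\langle\hat{m},g\rangle-\cD G(m)
=-(n+1)\|g\|^2-\langle g,m+\widetilde{W}\rangle .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:identity}}

Condition on $\cF$. The $a_{ij}$ are then constants, and the ranks say
which $t_{ij}$ belongs to which unit. The vector of order statistics
has density proportional to $L=\prod_{k\in s}c(\bu_k,y_k)$ on the open
set $\Omega$ where all gap lengths $D_{ij}=t_{ij}-t_{i-1,j}$ are
positive. The gradient of $c$ vanishes where $c=0$, so everywhere on
$\Omega$
\[
\cD L=L\sum_j\sum_{k\in s}\ell_j(\bu_k,y_k)\Phi_j(u_{kj})=LQ .
\]

\emph{The divergence of the velocity field is $T$.} Fix a covariate
and drop its index. We have
\[
\Phi(t_i)=\sum_{l\leq i}a_l(t_l-t_{l-1})-\int_0^{t_i}m-t_i\,\bar{g},
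\qquad
\frac{\partial\bar{g}}{\partial t_i}=a_i-a_{i+1}.
\]
The derivative of the first expression in $t_i$ is
$a_i-m(t_i)-\bar{g}-t_i(a_i-a_{i+1})$. Summation by parts gives
$\sum_{i\leq n}t_i(a_i-a_{i+1})=\int\hat{f}-a_{n+1}$. The sum of the
derivatives over $i\leq n$ is thus
$\sum_{i\leq n}\{g(t_i)-\bar{g}\}+a_{n+1}-\int\hat{f}$. Adding over
the covariates gives $T$.

\emph{Integration by parts.} If $h$ has compact support in $\Omega$,
the divergence theorem gives
$\int_\Omega\{\cD h+h(T+Q)\}L=0$, which is \eqref{eq:identity}
conditionally on $\cF$. For general $h$, apply this to
$h\eta_\epsilon$, where
$\eta_\epsilon=\prod_{i,j}\eta(D_{ij}/\epsilon)$ and $\eta$ is a smooth
increasing function equal to $0$ on $[0,1]$ and to $1$ on
$[2,\infty)$. Since $|\cD D_{ij}|\leq2\sup|g_j|\,D_{ij}$, the function
$\cD\eta_\epsilon$ is bounded uniformly in $\epsilon$, and it tends to
zero pointwise. Also $E|Q|<\infty$, by (A1) and
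$|\Phi_j(t)|\leq2\sup|g_j|\,t(1-t)$. Take expectations and let
$\epsilon\to0$ by dominated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\emph{(a)} By (P1) the bias is $-(N-n)E\,G(\hat{m})/n$. Apply
Lemma~\ref{lem:identity} with $h=1$ and with zero as the fixed rule.
This gives $E(T)=-E\langle\hat{m},W\rangle$, which equals
$-E\langle\hat{m}-m,W\rangle$ because $E(W)=0$. By Cauchy--Schwarz and
(P2), $|E\,G(\hat{m})|\leq\delta\sqrt{n\cI_1}+2B$.

\emph{(b)} Now let $g=\hat{m}-m$. For $\lambda>0$ put
$\psi(t)=t/(t^2+\lambda^2)^{1/2}$. Then $|\psi|\leq1$,
$0\leq\psi'\leq1/\lambda$ and $t\psi(t)\geq|t|-\lambda$.
Lemma~\ref{lem:identity} with $h=\psi(T)$ gives
\[
E|T|\leq\lambda+E|Q|+E|\cD T|/\lambda .
\]
Here $E|Q|\leq\delta\sqrt{n\cI_1}$, and by \eqref{eq:d-T}
\[
E|\cD T|\leq2n\delta^2+2\delta\sqrt{n\cJ}
\leq\bigl(\sqrt{2n}\,\delta+\sqrt{\cJ}\bigr)^2 .
\]
Minimizing over $\lambda$ yields
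\begin{equation}
\label{eq:G-bound}
E|G(\hat{m}-m)|\leq\bigl(3+\sqrt{\cI_1}\bigr)\sqrt{n}\,\delta
+2\bigl(B+\sqrt{\cJ}\bigr).
\end{equation}
The last sum in (P1) has mean absolute value at most
$\{(N-n)\Lambda\}^{1/2}\delta\leq N(\Lambda/n)^{1/2}\delta$. Adding
the two contributions proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Adding a constant to $m$ changes nothing, so take $\bar{m}_j=0$. Then
(A2) and (A3) give $|m_j|\leq2B$ almost everywhere. Extend $m_j$ by
zero and convolve it with a smooth kernel of bandwidth $n^{-1/4}$.
This gives uniformly bounded rules $m^{(n)}$ with derivatives
$O(n^{1/4})$ and $\|m^{(n)}-m\|\to0$. We use the notation of
Section~\ref{sec:identity} with $g=\hat{m}-m^{(n)}$, and put
\[
\tau^2=\|g\|^2,\qquad S=G(y-m^{(n)}),\qquad\sigma_0^2=V_P(y-m).
\]
The components of $g$ are uniformly bounded, and step functions are
dense in $L^1$. So (A3) implies
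\begin{equation}
\label{eq:weak}
\int(g_j-\bar{g}_j)\,\phi\to0\quad\text{in probability, for every
fixed }\phi\in L^1(0,1).
\end{equation}

\emph{Step 1: $E(Q^2)=o(n)$.} Let $w(v)=\{v(1-v)\}^{1/4}$. The $j$th
term of $Q/\sqrt{n}$ is the $L^2(0,1)$ inner product of
$(g_j-\bar{g}_j)/w$ and $wW_j/\sqrt{n}$. The first factor has norm at
most $C$. Since $\int w^2\chi_t^2\leq C\{t(1-t)\}^{3/2}$, (A1) and
(P2) show that the second is a normalized sum of independent copies of
one centred random function with finite second moment. Expand both
factors in a fixed orthonormal basis. The coordinates beyond the $M$th
contribute a mean square that tends to zero as $M\to\infty$, uniformly
in $n$. Each of the first $M$ coordinates contributes a product of two
variables. One is bounded and tends to zero by \eqref{eq:weak}. The
other is a normalized sum of independent copies of a centred
square-integrable variable, so its square is uniformly integrable. The
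product therefore tends to zero in mean square.

\emph{Step 2: derivatives.} Here $\cJ=O(n^{1/2})$, so
$E\|\widetilde{W}\|=O(n^{3/4})$. Also
$E|\langle m^{(n)},g\rangle|\to0$ by \eqref{eq:weak}. The responses are
$\cF$-measurable, so $\cD S=-\cD G(m^{(n)})$. From \eqref{eq:d-T},
\eqref{eq:d-G} and \eqref{eq:d-int}, respectively,
\begin{equation}
\label{eq:three}
E|\cD T+n\tau^2|=o(n),\qquad E|\cD S|=o(n),\qquad
|\cD\tau^2|\leq Cn^{1/4}.
\end{equation}
For the last bound, $\tau^2$ is a polynomial in the integrals
$\int\hat{f}_j$, $\int\hat{f}_j^2$ and $\int\hat{f}_jm_j^{(n)}$.

\emph{Step 3: moments.} Apply Lemma~\ref{lem:identity} with $h=T$.
This gives $E(T^2)=nE(\tau^2)-E(TQ)+o(n)$. By Step 1 and
Cauchy--Schwarz, $E(T^2)=O(n)$ and then $E(TQ)=o(n)$. Together with the
choices $h=1$ and $h=S$ we obtain
\[
E(T^2)=nE(\tau^2)+o(n),\qquad E(T)=o(\sqrt{n}),\qquad E(ST)=o(n).
\]
Moreover $E(S)=0$ and $E(S^2)=n\sigma_0^2+o(n)$.

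Under $P$, the covariance of $g_j$ with $y-m$ tends to zero in
probability, by \eqref{eq:weak} with $\phi=E(y-m\mid u_j)$. So does the
covariance of $g_j$ with $g_l$ for $l\neq j$. To see this, approximate
the density of $(u_j,u_l)$ in $L^1$ by a finite sum of products and
apply \eqref{eq:weak} to each. Hence, with bounded remainders,
\begin{equation}
\label{eq:risk}
V_P(\hat{m}-m)=\tau^2+o_p(1),\qquad R=\sigma_0^2+\tau^2+o_p(1).
\end{equation}
Now $G(y-\hat{m})=S-T+O(1)$ and
$G(\hat{m}-m)=T+G(m^{(n)}-m)+O(1)$, where $G(m^{(n)}-m)$ has mean
square $o(n)$. Parts (a) and (b) follow from (P1).

\emph{Step 4: the limit law.} The triple
$(T/\sqrt{n},S/\sqrt{n},\tau^2)$ is tight. Let
$(\Delta,\sigma_0Z_1,\theta)$ be its limit along a subsequence; $Z_1$
is standard normal. Apply Lemma~\ref{lem:identity} to a smooth
compactly supported function $\psi$ of the triple and divide by
$\sqrt{n}$. Step 1 and \eqref{eq:three} give
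\[
E\{\Delta\,\psi(\Delta,\sigma_0Z_1,\theta)\}
=E\{\theta\,\partial_1\psi(\Delta,\sigma_0Z_1,\theta)\}.
\]
Taking $\psi$ of product form shows that the conditional law of
$\Delta$ given $(Z_1,\theta)$ satisfies Stein's equation. That law is
therefore $N(0,\theta)$.

Given the sample and the seed, the last sum in (P1) has bounded
independent terms. After standardization it converges to a standard
normal $Z_3$ independent of the triple. By \eqref{eq:risk}, $Z_n$
converges along the subsequence to
\[
\sqrt{1-\kappa}\;\frac{\sigma_0Z_1-\Delta}{(\sigma_0^2+\theta)^{1/2}}
-\sqrt{\kappa}\,Z_3 .
\]
Put $\rho^2=(1-\kappa)\sigma_0^2/(\sigma_0^2+\theta)$. The limit has
the law of $\rho Z_1+(1-\rho^2)^{1/2}Z_2$, with $Z_2$ standard normal
and independent of $(Z_1,\theta)$. If $R-E(R)\to0$, then $\theta$ is
constant and this law is $N(0,1)$. In general its square is at most
$Z_1^2+Z_2^2$, and $\Pr(Z_1^2+Z_2^2\geq z^2)=e^{-z^2/2}$. Every
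subsequence has such a further subsequence, which proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:main}}

\emph{(a)} Take a deterministic sequence of additive rules with
uniformly bounded components whose $V_P$-distance from $m$ tends to
zero. Any weak $L^2$ limit point of its components sums to $m$ plus a
constant, $P$-almost everywhere. The density is positive, so each
limiting component equals $m_j$ plus a constant. By weak compactness
the sequence satisfies the convergence in (A3). It follows that
convergence in probability in $V_P$ implies (A3), and
Theorem~\ref{thm:limit}(b) applies.

\emph{(b)} The convergence in (A3) is bounded, so it holds in mean and
survives averaging over the seed. Thus $\hat{m}_1-\bar{m}_s$ is a
bounded rank-based additive rule satisfying (A3) with limit zero. Apply
Theorem~\ref{thm:limit}(b) to it, noting that
$\hat{Y}(\hat{m}_1-\bar{m}_s)-\hat{Y}(0)=\hat{Y}_{TS}-\hat{Y}_{RB}$.
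\qed

\subsection{Proof of Theorem~\ref{thm:trees}}

The moment condition gives $\cI_1<\infty$ and
$\int|c(u,y)-c(u',y)|\,\nu(dy)\leq C|u-u'|$. Hence $\mu$ and
$\sigma^2(u)=V(y\mid u)$ are Lipschitz. Put
$\varepsilon_k=y_k-\mu(u_k)$. Given the covariates, these errors are
independent, centred and bounded.

\emph{(a)} The training data are $n_1=\lceil f_1n\rceil$ independent
draws from $P$. Apply \eqref{eq:G-bound} to them, with $m=0$. For every
bounded step function $f$ that is rank-based relative to $s_1$,
\begin{equation}
\label{eq:transfer}
\int f-\frac1{n_1}\sum_{k\in s_1}f(u_k)=O_p(n^{-1/2}).
\end{equation}
Let $\phi$ be Lipschitz, and let $\tilde{\phi}$ equal
$\phi\{i/(n_1+1)\}$ on the $i$th gap of $s_1$. Then
$\sup|\tilde{\phi}-\phi|=O_p(n^{-1/2})$, and \eqref{eq:transfer}
applies to $\hat{m}_1\tilde{\phi}$. Within a leaf, the residuals
$y_k-\hat{m}_1(u_k)$ sum to zero and $\tilde{\phi}$ varies by at most
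$Cb_{\max}/n$, where $b_{\max}$ is the largest leaf size. Therefore
\begin{equation}
\label{eq:tree-weak}
\int\hat{m}_1\phi
=\frac1{n_1}\sum_{k\in s_1}y_k\phi(u_k)
+O_p\Bigl(\frac1{\sqrt{n}}+\frac{b_{\max}}n\Bigr)
=\int\mu\phi+O_p\Bigl(\frac1{\sqrt{n}}+\frac{b_{\max}}n\Bigr).
\end{equation}
Lipschitz functions are dense in $L^1$, so (A3) follows.

Suppose now that $H\leq H_n=o(n)$ with probability tending to one.
There are at most $(en/H_n)^{H_n}$ partitions of the ordered training
units into at most $H_n$ intervals. For a fixed one, with leaf sizes
$n_h$ and mean errors $\bar{\varepsilon}_h$, Hoeffding's inequality
gives $E\exp(\lambda\sum_hn_h\bar{\varepsilon}_h^2)\leq2^{H_n}$ for
some $\lambda>0$ depending only on $B$. By the union bound, the fitted
partition satisfies
\[
\sum_hn_h\bar{\varepsilon}_h^2=O_p\{H_n\log(en/H_n)\}=o_p(n).
\]
The leaves shrink and $\mu$ is Lipschitz, so the training mean of
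$(\hat{m}_1-\mu)^2$ tends to zero. The training mean of $\hat{m}_1^2$
then tends to $\int\mu^2$, and by \eqref{eq:transfer} so does
$\int\hat{m}_1^2$. With \eqref{eq:tree-weak} for $\phi=\mu$, this gives
$\int(\hat{m}_1-\mu)^2\to0$ in probability. Thus $R\to\sigma^2$, and
Theorem~\ref{thm:limit} completes the proof of (a).

\emph{(b)} Let $\hat{m}_1'$ be the fit from an independent second-phase
draw $s_1'$. Put $g=\hat{m}_1-\hat{m}_1'$, which is rank-based relative
to $s$. By (P1),
\begin{equation}
\label{eq:v2}
2E(V_2)=\Bigl(\frac{N-n}{n}\Bigr)^2E\,G(g)^2+(N-n)E\|g\|^2 .
\end{equation}
We show first that $E\|g\|^2\asymp1/b$, and then that
$E\,G(g)^2\asymp n/b$.

\emph{Upper bound for $g$.} Fix $u$. The leaf containing $u$ uses
consecutive training units among the $Kb$ nearest on each side of $u$.
Its sum of errors is at most twice the largest absolute partial sum
over those units, which has eighth moment $O(b^4)$ by the inequalities
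of Doob and Hoeffding. The variation of $\mu$ over those units has
eighth moment $O\{(b/n)^8\}=o(b^{-4})$. These bounds are uniform in
$u$, so
\begin{equation}
\label{eq:eight}
E\int(\sqrt{b}\,g)^8\leq C .
\end{equation}
Since $b^{3/2}=o(n)$, \eqref{eq:tree-weak} and \eqref{eq:eight} give
\begin{equation}
\label{eq:scaled-weak}
E\Bigl(\sqrt{b}\int g\phi\Bigr)^4\to0
\quad\text{for every Lipschitz }\phi .
\end{equation}

\emph{Lower bound for $g$.} Fix $u\in(0,1)$ with $\sigma^2(u)>0$. By
passing to subsequences we may assume that $b$ is constant or that
$b\to\infty$.

If $b$ is constant, choose $y_-<y_+$ such that the events $y\leq y_-$
and $y\geq y_+$ have conditional probabilities bounded below near $u$.
Consider the $2Kb$ nearest sampled units on each side of $u$. With
probability bounded below, they alternate between units of
$s_1\setminus s_1'$ with $y_k\geq y_+$ and units of $s_1'\setminus s_1$
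with $y_k\leq y_-$. Whatever the cuts, $g(u)\geq y_+-y_-$ on this
event.

If $b\to\infty$, index the sampled units by their position $i$ relative
to $u$, and put $M=2K/f_1$. With probability tending to one, both
leaves containing $u$ lie within the positions $|i|<Mb$. By the
invariance principle, the process
\[
t\mapsto b^{-1/2}\sum_{-Mb<i\leq tb}\varepsilon_i\,
\bigl(\mathbf{1}(i\in s_1),\ \mathbf{1}(i\in s_1')\bigr),
\qquad|t|\leq M,
\]
converges to a planar Brownian motion with variances $f_1\sigma^2(u)$
and covariance $f_1^2\sigma^2(u)$ per unit time. It is nondegenerate
because $f_1<1$. So, with probability bounded below, the two
coordinates stay within $1/4$ of $t+M$ and $-(t+M)$, respectively.
Each leaf spans at least $b$ positions. On this event the sum of errors
is therefore at least $\sqrt{b}/2$ in the first leaf and at most
$-\sqrt{b}/2$ in the second. The variation of $\mu$ is
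$o_p(b^{-1/2})$, so $\sqrt{b}\,g(u)\geq1/K-o_p(1)$.

In both cases $\liminf b\,E\,g(u)^2>0$. Fatou's lemma and
\eqref{eq:scaled-weak} with $\phi=1$ give $\liminf b\,E\|g\|^2>0$.

\emph{Transfer to $G(g)$.} Lemma~\ref{lem:identity} with $m=0$ and
$h=T$, together with \eqref{eq:d-T}, gives exactly
\begin{equation}
\label{eq:exact-second}
E(T^2)=(n+1)E\|g\|^2-E(TQ).
\end{equation}
For independent copies $\xi_k$ of a centred Hilbert-valued variable,
$E\|n^{-1/2}\sum_k\xi_k\|^4\leq3E\|\xi_1\|^4$. Apply this to $W$ and to
its projections in the cosine basis. The part of $W/\sqrt{n}$ beyond
the first $M'$ coordinates has a fourth moment tending to zero as
$M'\to\infty$, uniformly in $n$. Use Cauchy--Schwarz with
\eqref{eq:eight} for that part, and with \eqref{eq:scaled-weak} for the
first $M'$ coordinates. The result is $E(Q^2)=o(n/b)$. Then
\eqref{eq:exact-second} gives $E(T^2)\asymp n/b$. The same holds for
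$G(g)=T+O(1)$, because $n/b\to\infty$.

By \eqref{eq:v2}, $E(V_2)\asymp v_n/b$. The mean squared error is of
order $v_n$ by Theorem~\ref{thm:limit}(a), since
$\sigma^2\leq R\leq4B^2$. This proves (b).

\emph{(c)} Except on the last gap, $\hat{m}_1(u)$ is the response of
the first training unit to the right of $u$. Hence
$E\|\hat{m}_1-\mu\|^2\to\sigma^2$ and $E(R)\to2\sigma^2$. The two fits
use the same unit at $u$ exactly when the first unit of $s_1\cup s_1'$
to the right of $u$ belongs to both subsamples. This has limiting
probability $f_1^2/\{1-(1-f_1)^2\}=f_1/(2-f_1)$. Otherwise they use
conditionally independent responses. Thus
\[
E\|\hat{m}_1-\bar{m}_s\|^2=\tfrac12E\|g\|^2
\longrightarrow\sigma^2\,\frac{2(1-f_1)}{2-f_1},
\]
and Corollary~\ref{cor:main}(b) gives the ratio. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let the covariates be independent and uniform, and let $\varepsilon$ be
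an independent fair sign. Take $y=\varepsilon$ in (i) and (iii), and
$y=(1+u)\varepsilon$ in (ii). The regression function is zero. For a
full-sample cell-mean tree the residuals sum to zero, so the bias is
$(N-n)E(P\hat{m})$.

\emph{(i) and (ii).} Cut the ordered sample into blocks of $2b$ units.
The two halves of a block occupy intervals of lengths $p_L$ and $p_R$
and have mean responses $\bar{y}_L$ and $\bar{y}_R$. With the blocks as
leaves, $E(P\hat{m})=0$. Splitting a block into its halves changes
$P\hat{m}$ by
\[
\tfrac12(p_L-p_R)(\bar{y}_L-\bar{y}_R).
\]
Split each block but the last exactly when this quantity is positive.
Given the covariates, $\bar{y}_L-\bar{y}_R$ is symmetric with mean
absolute value of order $b^{-1/2}$. Also
$E|p_L-p_R|\asymp\sqrt{b}/n$. Each block therefore contributes order
$1/n$, and $E(P\hat{m})\asymp1/b$. On each block
$|\hat{m}|\leq|\bar{y}_L|+|\bar{y}_R|$, so $E(P\hat{m}^2)=O(1/b)$. In
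case (ii), $|y|$ determines $u$, and the tree can be computed from the
responses alone.

\emph{(iii).} First cut at the $(n/2)$th sampled value of the second
covariate, and keep the upper part as one leaf. In the lower part, form
blocks along the first covariate as above. Let $M_L$ and $M_R$ count
the units of the upper part whose first covariate falls in the two
intervals of a block. These counts depend only on ranks. Split each
block but the last when $(M_L-M_R)(\bar{y}_L-\bar{y}_R)>0$.

The gaps of the lower part have a Dirichlet law and, given them, the
counts are multinomial. Hence
$E(p_L-p_R\mid M_L,M_R)=(M_L-M_R)/(n+1)$. The height of the lower part
is independent of these variables and has mean $n/\{2(n+1)\}$. Finally,
$M_L-M_R$ has second moment of order $b$ and fourth moment $O(b^2)$, so
$E|M_L-M_R|\asymp\sqrt{b}$. Each block again contributes order $1/n$,
and consistency follows as before. \qed

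\subsection{Proof of Proposition~\ref{prop:varest}}

By additivity,
\[
R=V_P(y)+V_P(\hat{m})-2\sum_j\mathrm{Cov}_P(\mu_j,\hat{f}_j).
\]
Under (A1) and (A2), $\mu_j$ is bounded and locally absolutely
continuous on $(0,1)$, with derivative $E(y\ell_j\mid u_j)$. The blocks
defining $\hat{\mu}_j$ shrink, and each block mean has variance
$O(n^{-1/2})$ given the sampled values of covariate $j$. Hence
$E\int(\hat{\mu}_j-\mu_j)^2\to0$.

Given the sample and the seed, the moments over $r$ in \eqref{eq:rhat}
are averages of $N-n\to\infty$ bounded independent terms. Also
$S^2_{y,s}\to V_P(y)$. Thus $\hat{R}-R\to0$ in probability. Under the
conditions of Theorem~\ref{thm:limit}(c), \eqref{eq:risk} keeps $R$
away from zero in probability. So $\hat{V}/(v_nR)\to1$, and both
coverage statements follow from that theorem. \qed

\end{document}
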